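# Trading Time for Size in Noise-Tolerant Occam Algorithms for Unions of Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sakakibara [Sak90] introduced noise-tolerant Occam algorithms and gave one for unions of $s$ axis-parallel boxes in dimension $k$. On $m$ examples it takes time $m^{O(k)}$. We determine what it costs in hypothesis size to lower this exponent. Fix the dimension, the accuracy and a known noise rate, and let $m\ge s^3$. For $6\le t\le k$ we give an algorithm that runs in time $O(m^t)$, tolerates classification noise, and outputs $2^{O(k/t)}s$ boxes. Assuming the randomized Exponential Time Hypothesis, we prove that $2^{\Omega(k/t)}s$ boxes are necessary whenever $k/t$ exceeds a constant. The lower bound holds for each fixed dimension, so it allows any function of $k$ as a factor in the running time. It holds even for noise-free examples, and even if the union of boxes has to beat random guessing only by $2^{-\Omega(k/t)}$.

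## 1 Introduction

An Occam algorithm saves time by settling for a hypothesis somewhat larger than the smallest one [BEHW89]. Sakakibara [Sak90] carried this idea over to the classification noise of Angluin and Laird [AL88], replacing consistency by a bound on the rate of disagreements. The application given there, Algorithm A, learns unions of $s$ axis-parallel boxes in $E^k$ when only negative labels are corrupted. It uses the greedy partial cover method of [KL88]. At a fixed accuracy it stops after $O(s)$ boxes, with a constant independent of $k$.

The saving in time is limited, however. Each greedy step searches through all the subsets that a box can cut from the sample, and there can be $m^{\Theta(k)}$ of them. It is natural to make Occam's bargain a second time and ask how many more boxes we must accept to bring the exponent down from order $k$ to $t$.

Earlier work does not answer this question. Unrestricted noise can be handled in fixed dimension by statistical queries [Kea98, BGM+98], again with an exponent that grows with the dimension. Performing one greedy step exactly takes time $m^{\Omega(k)}$ under the Exponential Time Hypothesis [GKWW12], but a learner need not be greedy or exact. The hardness results for DNF [ABF+08, KS08] concern the Boolean cube, where all $3^k$ boxes can be listed at a cost depending on $k$ alone. Finding the fewest consistent boxes is APX-hard in the plane (see [CDI21]), and is hard with the number of boxes as parameter [Box26]. Neither fact gives a loss that grows with $k$.

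This paper shows that the answer is a factor $2^{\Theta(k/t)}$. Theorem 1 gives the algorithm. Theorems 2 and 3 give the matching lower bound, under the Exponential Time Hypothesis and its randomized form, for $k/t$ larger than a constant.

Noise tolerance is the main obstacle to the lower bound. A noise-tolerant algorithm may misclassify a constant fraction of the examples of either sign, so a reduction cannot enforce its constraints with a few well-placed negative examples. We use instead a proof system of constant rate whose local views can be listed without knowing a solution, together with a labeling on which oversized boxes are useless.

## 2 Noise-Tolerant Occam Algorithms

A *box* is a product of $k$ closed intervals in Euclidean space $E^k$. The target concept is a union of at most $s$ boxes. Instances are drawn independently from an unknown distribution $P$. Under *classification noise*, each label is reversed independently with probability $\eta<\frac12$. Under *restricted noise*, only negative labels are subject to reversal.

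We fix rational numbers $\eta$ and $0<\epsilon\le\frac12$, both known to the algorithm, and put
$$\sigma=\frac{\epsilon(1-2\eta)}{4}.$$
Then $\eta+\sigma$ is the threshold in the dimension-based definition of [Sak90], with $\eta_b=\eta$.

> A *noise-tolerant Occam algorithm with exponent $t$ and blow-up $g$* in $E^k$ is a possibly randomized algorithm that, given $s$ and a noisy sample of size $m$,
>
> 1. outputs with probability at least $\frac23$ a union of at most $gs$ boxes having at most $(\eta+\sigma)m$ disagreements with the sample, for every target and every $P$, provided that $m\ge s^3$ and $m$ exceeds a constant, and
> 2. runs in time $O(m^t)$.

The constants in this definition may depend on $k,t,\epsilon,\eta$, as may those in all bounds of the form $O(m^{\cdots})$ below. The number $g$ does not depend on $m$ or $s$. Time is measured on a word RAM on which comparing two coordinates takes one step. Samples with $m\ge s^3$ suffice for polynomial learning, and asking for nothing on smaller samples only strengthens a lower bound.

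We use the following form of the *Exponential Time Hypothesis* (ETH). It is equivalent to the usual form by the sparsification lemma [IPZ01] and the standard reduction of occurrences.

> There is $\lambda>0$ such that no algorithm decides in time $O(2^{\lambda N})$ the satisfiability of formulas with $N$ variables, at most three literals per clause, and each variable in at most three clauses.

The *randomized ETH* says the same of bounded-error randomized algorithms.

## 3 Fast Occam Algorithms

**A short list of candidate boxes** We replace the list of all boxes by a much shorter one. The construction is a range tree of large degree, as in [BM80], except that each step handles a whole group of coordinates. The grouping avoids a factor $\log t$ in the exponent of the blow-up.

**Lemma 1** *Let $a\ge1$ be an integer and $G=\lceil k/a\rceil$. Given $m$ points in $E^k$, one can list $O(m^{4a})$ boxes in time $O(m^{4a+1})$ so that the following holds. For every box $B$, the given points in $B$ are covered by at most $4^G$ listed boxes, each contained in $B$.*

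*Proof.* Split the coordinates into $G$ groups of at most $a$, and let $D=\lceil 8am^{1/G}\rceil$. We build a tree whose nodes are pairs $(Y,j)$, where $Y$ is a nonempty set of given points. The root has all the points and $j=1$. At a node with $j=G+1$ we list the bounding box of $Y$.

At any other node, sort $Y$ along each coordinate of group $j$, breaking ties in a fixed way. Divide each sorted list into at most $D$ consecutive *slabs* of at most $\lceil |Y|/D\rceil$ points. A *pattern* selects, for each of these coordinates, a nonempty run of consecutive slabs. It may mark the first or last slab of the run as *cut*, provided that slab has at least two points. The other slabs of the run are *inside*. There are at most $(4D^2)^a$ patterns. Each gives two children, which are omitted when empty:

- $(Y_{\rm in},j+1)$, where $Y_{\rm in}$ consists of the points lying in inside slabs for all coordinates of the group;
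- $(Y_{\rm cut},j)$, where $Y_{\rm cut}$ is the union of the cut slabs.

A slab with at least two points has at most $2|Y|/D$ points. Hence
$$|Y_{\rm cut}|\le \frac{4a|Y|}{D}\le\frac{|Y|}{2m^{1/G}}.$$
A path therefore has at most $G$ steps of the first kind and fewer than $G$ of the second. The degree is $O(m^{2a/G})$, so the tree has $O(m^{4a})$ nodes. After an initial sort, each costs $O(m)$ time.

Given $B$, start at the root. At each node use the pattern in which a slab is inside if all its points satisfy the constraint of $B$ in that coordinate, and cut if only some do. If in some coordinate no point does, stop at that node. Every point of $Y\cap B$ passes to one of the two children. At every node $(Y,j)$ reached, all points of $Y$ satisfy the constraints of $B$ in the groups before $j$. We thus reach at most $2^{2G}$ listed boxes. They lie in $B$ and cover its given points. □

**The greedy algorithm** We run the greedy method on this list, after a statistical test of the kind used in [Kea98].

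**Theorem 1** *For every $k$ and every integer $t\ge6$, under classification noise or restricted noise, there is a noise-tolerant Occam algorithm in $E^k$ with exponent $t$ and blow-up*
$$4^{\lceil 10k/t\rceil}\,\lceil\ln(3/\sigma)\rceil .$$

*Proof.* Apply Lemma 1 to the instances with $a=\lfloor (t-2)/4\rfloor\ge t/10$. Let $\eta'$ be the probability of reversing a positive label, so that $\eta'$ is $\eta$ or $0$. For a listed box containing $n$ examples, $n^-$ of them labeled negative, compute
$$\frac{n^--\eta' n}{1-\eta-\eta'}.$$
This is an unbiased estimate of the number of truly negative examples in the box.

Put $\Delta=\sqrt m\ln m$. The list has polynomial length and does not depend on the labels. By Hoeffding's inequality, with probability $1-o(1)$ all the estimates are within $\Delta$ of the truth and at most $(\eta+\sigma/3)m$ labels are reversed. Assume that this happens.

Keep the boxes whose estimate is at most $\Delta$. Each contains at most $2\Delta$ true negatives. All listed boxes inside the target are kept, so at most $4^Gs$ kept boxes cover the true positives.

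For $R=4^Gs\lceil\ln(3/\sigma)\rceil$ rounds, add a kept box that contains the most uncovered examples, regardless of their labels. If $u$ true positives are uncovered before a round, at most $(1-1/(4^Gs))u+2\Delta$ are uncovered after it. The final union therefore misses at most $\sigma m/3+2R\Delta$ true positives and contains at most $2R\Delta$ true negatives.

Since $s\le m^{1/3}$, we have $4R\Delta\le\sigma m/3$ for large $m$. Adding the reversed labels gives at most $(\eta+\sigma)m$ disagreements. The time is $O(m^{4a+2})=O(m^t)$. □

## 4 Limits of Fast Occam Algorithms

The lower bound comes from the following statement about noise-free samples.

**Theorem 2** *Assume ETH. There are constants $c,C>0$ such that, for all integers $t\ge1$ and $k\ge Ct$, no algorithm running in time $O(m^t)$ can distinguish the following two cases. The input is a number $s\le m$ and $m$ distinct labeled points in $E^k$, half of them positive.*

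1. *Some union of at most $s$ boxes is consistent with the points.*
2. *Every union of at most $2^{ck/t}s$ boxes misclassifies more than $(\frac12-2^{-ck/t})m$ of the points.*

*Under the randomized ETH the same holds for randomized algorithms.*

**Views that can be listed without a solution** We first spread a proof of satisfiability over a fixed number of *parties*. The part held by one party is its *view*.

**Lemma 2** *Let $h\ge32$ be a power of $32$ and let $1\le w\le h/3$ be an integer. There are $72h$ parties and a family $\mathcal S$ of sets of $3w$ parties, covering all the parties, with the following property.*

*Every formula as in Section 2, with $N$ sufficiently large in terms of $h$, determines nonempty sets of views $\Sigma_i$, one for each party $i$, and sets $A_S\subseteq\prod_{i\in S}\Sigma_i$ for $S\in\mathcal S$. Views have at most $10^5N/h$ bits. Membership in $\Sigma_i$ and $A_S$ is decidable in time polynomial in $N$. Moreover:*

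1. *All the $A_S$ have the same size $M\ge1$.*
2. *If the formula is satisfiable, there is a nonempty $\Omega\subseteq\prod_i\Sigma_i$ such that, for $v$ uniform in $\Omega$, each restriction $v|_S$ is uniform in $A_S$.*
3. *If it is unsatisfiable, every $v\in\prod_i\Sigma_i$ has $v|_S\in A_S$ for at most a fraction $(23/24)^w$ of the sets $S$.*

Property 2 is a form of zero knowledge. Its use for a covering problem goes back to Feige and Kilian [FK98]. The construction draws on proofs made of the views of parties [IKOS07], packed secret sharing [FY92] on algebraic curves [CC06], the selection of packed values by indicator functions [GPS21], and the plane test for tensor codes [BS06]. The closest results on constraint satisfaction under ETH that we know are [GLR+25, BKM25]. They lose a subpolynomial or polylogarithmic factor in the exponent and do not provide properties 1 and 2.

We use one fact from algebraic geometry. For each power $h$ of $32$, the tower of Garcia and Stichtenoth [GS96] contains a function field over $\mathbb F=\mathbb F_{1024}$ of genus at most $h$ with at least $31h$ rational places.

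Fix one rational place $\infty$, and disjoint sets $H,\Pi$ of other rational places with $|H|=h$ and $|\Pi|=24h$. Let $U\subseteq U'$ be the Riemann–Roch spaces of the divisors $4h\cdot\infty$ and $12h\cdot\infty$. They have the following standard properties, the last by the Riemann–Roch theorem.

- $\dim U\le5h$ and $\dim U'\le13h$, and $U$ contains the constants.
- A product of three members of $U$ lies in $U'$.
- Two members of $U'$ that agree at more than $12h$ places are equal.
- Arbitrary values at any $2h$ places of $H\cup\Pi$ are attained by some member of $U$.

A subscript on a space of functions denotes the subspace vanishing on the given set, as in $U_H$. For $\alpha\in H$, fix $e_\alpha\in U$ equal to $1$ at $\alpha$ and $0$ on the rest of $H$.

*Proof of Lemma 2.*

*Step 1: an algebraic system.* Repeat literals so that each clause has exactly three. Let $x_{\kappa j}$ be the $j$th variable of clause $\kappa$, and let $\theta_{\kappa j}\in\{0,1\}$ be the value that satisfies that literal. Place the variables in an array with $n=\lceil N/h\rceil$ rows and with columns indexed by $H$. Write $\rho(x)$ and $\alpha(x)$ for the row and column of $x$.

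A column meets at most $3n$ clauses, so each clause shares a column with fewer than $9n$ others. Greedy coloring splits the clauses into at most $9n$ groups, such that no two clauses of a group share a column.

Introduce an unknown function $X_\rho$ for each row, and unknown functions $Y_{\gamma1},Y_{\gamma2},Y_{\gamma3}$ for each group $\gamma$. Abbreviate
$$Z_{\gamma j}=\sum_{\kappa\in\gamma}e_{\alpha(x_{\kappa j})}\cdot\bigl(X_{\rho(x_{\kappa j})}-\theta_{\kappa j}\bigr).$$
Impose these conditions:

- (a) for each unknown, that it lies in $U$;
- (b) for each $\gamma$ and $j$, that $Y_{\gamma j}(\alpha(x_{\kappa1}))=Z_{\gamma j}(\alpha(x_{\kappa j}))$ for all $\kappa\in\gamma$;
- (c) for each $\gamma$, that $Y_{\gamma1}Y_{\gamma2}Y_{\gamma3}$ vanishes on $H$.

Read $X_{\rho(x)}(\alpha(x))$ as the value of $x$. The right side of (b) is then the value of $x_{\kappa j}$ minus $\theta_{\kappa j}$. In a solution, (c) forces every clause to have a variable with its satisfying value, so the formula is satisfiable. Conversely, a satisfying assignment gives a solution by interpolation, with the unused values of the $Y_{\gamma j}$ on $H$ set to zero.

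There are at most $28n$ unknowns and $64n$ conditions. Each condition has the form $y\in L$. Here $y$ is a pair of expressions, namely $(X,0)$ for an unknown $X$, or $(Y_{\gamma j},Z_{\gamma j})$, or $(Y_{\gamma1}Y_{\gamma2}Y_{\gamma3},0)$. The set $L$ is a linear space with
$$U_H\times U_H\subseteq L\subseteq U'\times U'.$$
We shall use three facts.

- If the unknowns lie in $U$, then $y\in U'\times U'$.
- The value $y(r)\in\mathbb F^2$ at a place $r\in\Pi$ can be computed from the values of the unknowns at $r$.
- Members of $L$ attain arbitrary values at any $h$ places of $\Pi$, because members of $U_H$ do.

*Step 2: the views.* Collect conditions with the same space $L$ into *batches* of $h^2$, padding with $y=0$. Index the expressions of a batch as $y_{\alpha\alpha'}$ with $\alpha,\alpha'\in H$. The number of possible spaces $L$ depends only on $h$. So the number of batches is at most $64n/h^2$ plus a constant depending on $h$.

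To a batch associate the space $W=U\otimes U\otimes L$. We regard its members as $\mathbb F^2$-valued functions $T(p,q,r)$ of three places.

The parties are the pairs in $\{1,2,3\}\times\Pi$, and the first component is called the *type*. Their views are as follows.

- Party $(1,p)$ holds, for each batch, some $T^1_p\in U\otimes L$. It stands for the slice $T(p,\cdot,\cdot)$.
- Party $(2,q)$ holds, for each batch, some $T^2_q\in U\otimes L$. It stands for $T(\cdot,q,\cdot)$.
- Party $(3,r)$ holds a value at $r$ for each unknown and, for each batch, some $T^3_r\in U\otimes U\otimes\mathbb F^2$. The latter stands for $T(\cdot,\cdot,r)$. The view must satisfy $T^3_r(\alpha,\alpha')=y_{\alpha\alpha'}(r)$ for all $\alpha,\alpha'\in H$, with the right side computed from the values held.

A slice is described by at most $130h^2$ field elements of ten bits each. A view therefore has at most $10(28+130\cdot64)n$ bits plus a constant depending on $h$. This is at most $10^5N/h$ for large $N$.

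Let $\mathcal S$ consist of all sets with $w$ parties of each type. Write $I_1,I_2,I_3\subseteq\Pi$ for the places used by $S$. The set $A_S$ consists of the tuples obtained as follows. Choose any values for the unknowns on $I_3$. For each batch choose any $T\in W$ with
$$T(\alpha,\alpha',r)=y_{\alpha\alpha'}(r)\qquad(\alpha,\alpha'\in H,\ r\in I_3).\tag{1}$$
Then give the parties of $S$ their values and slices. Membership in $\Sigma_i$ and $A_S$ can be tested by linear algebra.

*Step 3: property 1.* Fix $S$ and a batch. Evaluation of $W$ on $H\times H\times I_3$ is a tensor product of surjective maps, so it is surjective. The solutions of (1) thus form a coset of its kernel $W_1$, which has codimension $2h^2w$.

Let $\pi$ map $T$ to its slices for the parties of $S$. Then
$$\ker\pi=U_{I_1}\otimes U_{I_2}\otimes L_{I_3}\subseteq W_1,$$
and this kernel has dimension $(\dim U-w)^2(\dim L-2w)$. Hence $|\pi(W_1)|$ does not depend on $S$. Neither does the number of choices for the values on $I_3$. This proves property 1.

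*Step 4: property 2.* Fix a solution of the system. Add to each unknown an independent uniform member of $U_H$. The result is still a solution. Then, independently for each batch, choose $T\in W$ uniformly subject to
$$T(\alpha,\alpha',\cdot)=y_{\alpha\alpha'}\qquad(\alpha,\alpha'\in H).$$
These $T$ form the coset $T_0+W_0$, where $T_0=\sum e_\alpha\otimes e_{\alpha'}\otimes y_{\alpha\alpha'}$ and $W_0$ is the solution space of the homogeneous equations. Give all the parties their values and slices. All outcomes are equally likely, and distinct outcomes give distinct tuples of views. So the tuple is uniform on a set $\Omega$.

Fix $S$. The values of the unknowns on $I_3$ are uniform. Given the unknowns, $\pi(T)$ is uniform on $\pi(T_0+W_0)$, while the slices allowed by (1) form $\pi(T_0+W_1)$. It remains to prove $\pi(W_0)=\pi(W_1)$.

Clearly $W_0\subseteq W_1$. Choose $e'_\alpha\in U_{I_1}$ and $e''_\alpha\in U_{I_2}$ that agree with $e_\alpha$ on $H$. For $T\in W_1$ put
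$$T'=\sum_{\alpha,\alpha'\in H}e'_\alpha\otimes e''_{\alpha'}\otimes T(\alpha,\alpha',\cdot).$$
Each $T(\alpha,\alpha',\cdot)$ lies in $L_{I_3}$, so $\pi(T')=0$. Also $T-T'\in W_0$. Hence $\pi(T)\in\pi(W_0)$, as required.

*Step 5: property 3.* Fix views for all the parties. Two parties of different types are *compatible* if, in every batch, their slices agree on their common line. For $(1,p)$ and $(3,r)$, for example, this means $T^1_p(\cdot,r)=T^3_r(p,\cdot)$. A triple with one party of each type *fails* if some two of its members are incompatible. We claim that if fewer than $\frac1{12}$ of the triples fail, then the formula is satisfiable.

Call a party *good* if it is compatible with at least $\frac45$ of the parties of each other type. More than $\frac15$ of the triples through any other party fail. So more than $\frac7{12}\cdot24h=14h$ parties of each type are good.

Take two good parties of different types. At least $\frac35\cdot24h>12h$ parties of the remaining type are compatible with both. In each batch, the two versions of their common line are therefore members of $U'\times U'$ that agree at more than $12h$ places. They are equal, so the two parties are compatible.

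Let $G_1,G_3\subseteq\Pi$ be the places of the good parties of types 1 and 3. Evaluation of $U$ on $G_1$ is injective. So there are coefficients $\ell_{\alpha p}$ with $f(\alpha)=\sum_{p\in G_1}\ell_{\alpha p}f(p)$ for all $f\in U$. In any batch, for every $r\in G_3$,
$$y_{\alpha\alpha'}(r)=T^3_r(\alpha,\alpha')=\sum_{p\in G_1}\ell_{\alpha p}T^3_r(p,\alpha')=\sum_{p\in G_1}\ell_{\alpha p}T^1_p(\alpha',r).$$
As a function of $r$, the last sum belongs to $L$. Thus for every condition $y\in L$, the values of $y$ computed by the parties agree on $G_3$ with a member of $L$.

By conditions (a), the values of each unknown on $G_3$ are those of a function in $U$. Substitute these functions. Each $y$ becomes a member of $U'\times U'$ that agrees with a member of $L$ at more than $12h$ places, so $y\in L$. The system has a solution, which proves the claim.

Now let the formula be unsatisfiable. Draw a uniform $S$ by drawing $w$ triples in turn, each uniform among the triples disjoint from the earlier ones. At any stage at most a fraction $3w/(24h)\le\frac1{24}$ of all triples is excluded. So the next triple fails with conditional probability at least $\frac1{24}$. If $v|_S\in A_S$, no triple in $S$ fails. This has probability at most $(23/24)^w$. □

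**A labeling on which long boxes are useless** A box will represent an interval of views for each party. We need to remove any advantage that an interval has over a single view.

Write $[Q]=\{1,\dots,Q\}$. A *ray* in the grid $[Q]^u$ is an initial or final segment of an axis-parallel line of the grid. A subset of the grid is *simple* if it is a union of any number of rays and at most $Q^{u-1}$ boxes of the grid.

**Lemma 3** *Let $0<\beta<1$ and $Q=\lceil100u^2/\beta^4\rceil$. There is a function $\Phi:[Q]^u\to\{0,1\}$ such that the indicator of every simple set disagrees with each of $\Phi$ and $1-\Phi$ on at least a fraction $(1-\beta)/2$ of the grid.*

*Proof.* The grid has $uQ^{u-1}$ lines, so there are at most $(Q+1)^{2uQ^{u-1}}$ unions of rays. The same number bounds the unions of at most $Q^{u-1}$ boxes. Since $\ln(Q+1)\le\sqrt Q$ and $\sqrt Q\ge10u/\beta^2$, there are at most $\exp(0.4\beta^2Q^u)$ simple sets.

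By Hoeffding's inequality, a uniformly random $\Phi$ fails for a given set with probability at most $2\exp(-0.5\beta^2Q^u)$. The total failure probability is at most $2\exp(-0.1\beta^2Q^u)<1$. □

**From views to boxes** We also use the following case of Pippenger's covering theorem [PS89].

> For every $r\ge2$ there is $\xi>0$ with the following property. Suppose that an $r$-uniform hypergraph has $\nu\ge1/\xi$ vertices, that every vertex lies in exactly $d\ge1$ edges, and that any two vertices lie in at most $\xi d$ common edges. Then at most $2\nu/r$ edges suffice to cover all the vertices.

*Proof of Theorem 2.*

*Parameters.* Let $h$ be the largest power of $32$ with $144h\le k$. Put
$$\mu=\min\Bigl(\frac13,\frac{\lambda}{6\cdot10^5}\Bigr),\qquad w=\Bigl\lfloor\frac{\mu h}{t}\Bigr\rfloor,\qquad u=3w,\qquad\beta=2^{-w/150}.$$
Take $Q$ and $\Phi$ from Lemma 3. We have $(23/24)^w\le\beta^7$ and $h>k/4608$. If $C$ is large enough, then
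$$h\ge32,\qquad w\ge\frac{\mu k}{9216\,t},\qquad Q\le\beta^{-5}.$$
So $\beta\le2^{-ck/t}$ for a constant $c>0$ depending only on $\lambda$.

Apply Lemma 2 to a given formula. Take $\xi$ from the covering theorem with $r=|\mathcal S|$, and let $J=\lceil1/\xi\rceil$. The objects $\mathcal S,Q,\Phi,J$ do not depend on the formula.

*The sample.* An *extended view* of party $i$ is a tuple
$$a_i=(v_i,\ z_i,\ (b_{i,S})_{S\in\mathcal S},\ \tau_i)\in\Sigma_i\times[J]\times\{0,1\}^{\mathcal S}\times[Q].$$
Number these tuples $1,\dots,n_i$ in lexicographic order, and identify each with its number. The $Q$ consecutive tuples that differ only in $\tau_i$ form a *block*.

Give each party two coordinates of $E^k$, and set any remaining coordinates to zero. For every $S\in\mathcal S$ and every choice $(a_i)_{i\in S}$ with $(v_i)_{i\in S}\in A_S$, create a point. In the plane of party $i$ it has coordinates $(a_i,\,n_i+1-a_i)$ if $i\in S$, and $(0,0)$ otherwise. Label it positive exactly when
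$$\Phi\bigl((\tau_i)_{i\in S}\bigr)+\sum_{i\in S}b_{i,S}\equiv1\pmod2.\tag{2}$$

The points of $S$ with a given block for each party form a *cube*. This is a copy of $[Q]^u$ labeled by $\Phi$ or by $1-\Phi$. By property 1, each $S$ has the same number $M'=M(J2^{|\mathcal S|})^u$ of cubes. Put $s=M'Q^u$. Then each $S$ has $s$ points, half of them positive, and $m=|\mathcal S|s$.

*Satisfiable formulas.* Let $\Omega'$ be the set of assignments $a$ of extended views to all the parties such that $v\in\Omega$ and (2) holds for every $S$. The box
$$\prod_i\,[0,a_i]\times[0,n_i+1-a_i]$$
contains exactly those sample points that are restrictions of $a$. For $a\in\Omega'$ these are $|\mathcal S|$ positive points, one for each $S$. Take these sets as the edges of a hypergraph on the positive points. They are distinct because $\mathcal S$ covers the parties.

For uniform $a\in\Omega'$, the components $v,z,\tau$ are independent and uniform on their ranges. Given them, the vectors $(b_{i,S'})_i$ for $S'\in\mathcal S$ are independent, and each is uniform subject to its one parity condition.

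Fix $S$. Every $S'\ne S$ has a party outside $S$, so the bits $(b_{i,S'})_{i\in S}$ are uniform. With property 2, this shows that $a|_S$ is uniform on the $s/2$ positive points of $S$. Hence all vertices have the same degree $d$.

Two points of the same $S$ lie in no common edge. Points of different sets $S,S'$ lie in at most $d/J$ common edges, since for $i\in S'\setminus S$ the value $z_i$ is uniform and independent of $a|_S$. There are $|\mathcal S|s/2\ge J$ vertices. By the covering theorem, at most $s$ of our boxes cover all the positive points. They contain no negative point, so case 1 holds.

*Unsatisfiable formulas.* Consider any box $B$. For each party $i$, the numbers $a\in[n_i]$ for which $(a,n_i+1-a)$ lies in the projection of $B$ to the plane of $i$ form an interval $B_i$. Among the points of $S$, the box contains either none or exactly those with $a_i\in B_i$ for all $i\in S$.

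Suppose that $B$ meets a cube of $S$. Say that $B$ is *confined* to this cube if, for every $i\in S$, the interval $B_i$ lies within the block of the cube. If $B$ is not confined, some $B_i$ contains the first or last element of that block. The intersection of $B$ with the cube is then a union of rays.

Define views $v^B$ as follows. If $B_i$ is nonempty and lies in one block, let $v_i^B$ be the view belonging to that block. Otherwise choose $v_i^B$ arbitrarily. The box $B$ is confined to at most one cube of each $S$, and only if $v^B|_S\in A_S$. By property 3, it is confined to at most $\beta^7|\mathcal S|$ cubes.

Now take a union of at most $s/\beta$ boxes. Among the $M'|\mathcal S|$ cubes, the fraction having more than $Q^{u-1}$ confined boxes is at most
$$\frac{(s/\beta)\,\beta^7|\mathcal S|}{Q^{u-1}M'|\mathcal S|}=Q\beta^6\le\beta.$$
The union meets every other cube in a simple set. By Lemma 3 its rate of error is at least $(1-\beta)^2/2>\frac12-\beta$. Since $\beta\le2^{-ck/t}$, case 2 holds.

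*Running time.* The views of the parties of one $S$ have at most
$$3w\cdot\frac{10^5N}{h}\le\frac{\lambda N}{2t}$$
bits in all. Since $k$ and $t$ are fixed, $m=O(2^{\lambda N/(2t)})$. The sample can be written down in time $2^{\lambda N/2}N^{O(1)}$ by trying all tuples. An algorithm distinguishing the two cases in time $O(m^t)$ would therefore decide satisfiability in time $2^{\lambda N/2}N^{O(1)}$, contrary to ETH. The reduction is deterministic, so it also proves the randomized statement. □

**Application: learning unions of boxes** We now return to random samples.

**Theorem 3** *Assume the randomized ETH. There are constants $c',C'>0$, independent of $\epsilon$ and $\eta$, such that the following hold for all integers $t\ge1$ and $k\ge C't$.*

1. *Every noise-tolerant Occam algorithm in $E^k$ with exponent $t$ has blow-up greater than $2^{c'k/t}$. This holds under classification noise with $0\le\eta<\frac12$, and under restricted noise with $0\le\eta<\frac14$.*
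2. *No algorithm that is given $s$ and noise-free examples, and runs in time $O(s^t)$, outputs with probability at least $\frac23$, for every target and every $P$, a union of at most $2^{c'k/t}s$ boxes with error at most $\frac12-2^{-c'k/t}$.*

*Proof.* Use Theorem 2 with exponent $3t$. Let $c'=c/3$, and choose $C'\ge3C$ so that $2^{-c'C'}\le\frac18$. Given an instance with $m_0$ points, let $P$ be uniform on them.

For part 1, suppose there is an algorithm with blow-up at most $2^{c'k/t}$. Draw $m=m_0^3\ge s^3$ examples, add the noise, and run the algorithm. Accept if it outputs at most $2^{c'k/t}s$ boxes with at most $(\eta+\sigma)m$ disagreements. This takes time $O(m_0^{3t})$. In case 1 we accept with probability at least $\frac23$.

In case 2 every union of that size has error $e>\frac38$ under $P$. Under classification noise, its expected rate of disagreements is
$$\eta+(1-2\eta)e\ \ge\ \eta+\sigma+\frac{1-2\eta}{4},$$
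where we used $\epsilon\le\frac12$. Under restricted noise, half the mass is negative, so the expected rate is at least
$$\frac\eta2+(1-2\eta)e\ \ge\ \eta+\sigma+\Bigl(\frac14-\eta\Bigr).$$
In both models the threshold is exceeded by a positive constant. The points can be classified in only $2^{m_0}$ ways. By Hoeffding's inequality we accept with probability at most $2^{m_0}e^{-\Omega(m_0^3)}=o(1)$. This contradicts Theorem 2.

For part 2, run the learner on examples from $P$ for its allotted time. Then check the size of its hypothesis and its exact error on the $m_0$ points. This distinguishes the two cases in time $O(m_0^t+m_0^2)$, again contradicting Theorem 2. □

The range $\eta<\frac14$ includes the range $\eta\le\epsilon/4$ under which Theorem 2 of [Sak90] applies to Algorithm A.

## 5 Concluding Remarks

Under the randomized ETH, for fixed $\epsilon$ and $\eta$ as in Theorem 3 and for $6\le t\le k/C'$, the best blow-up at exponent $t$ is $2^{\Theta(k/t)}$. Three points on this curve show how far Algorithm A can be improved.

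- A blow-up independent of $k$ requires exponent $\Omega(k)$, so the exponent of Algorithm A has the right order.
- A blow-up polynomial in $k$ is attainable at exponent $\Theta(k/\log k)$, and at no smaller order.
- An exponent independent of $k$ is attainable, at the price of a blow-up $2^{\Theta(k)}$.

Two questions remain. The constants in the upper and lower bounds are far apart, and it would be interesting to find the exact one under the Strong Exponential Time Hypothesis. Also, the lower bound uses the fact that the hypothesis is a union of boxes. We do not know whether a richer representation, such as a decision list of boxes, allows a better trade-off.
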